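\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\intr}{int}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\wls}{\text{\textup{w-}}\overline{\lim}_{k\rightarrow\infty}\,}

\begin{document}

\title[Convergence of the proximal-projection method]{A short proof of the convergence of the proximal-projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bregman distance, $D_f$-antiresolvent, $D_f$-coercive operator, $D_f$-nonexpansive operator, Legendre function, proximal point method, proximal-projection method, relative projection, three point identity, uniformly convex function}

\begin{abstract}
We give a short proof of the theorem of Butnariu and Kassay on the convergence of the proximal-projection method in reflexive Banach spaces. The generalized Opial Lemma on which the original proof rests is replaced by an algebraic inequality between four points, and the other steps are read off from the definition of the Bregman distance. One hypothesis of the theorem turns out to be superfluous. A few more lines prove the companion theorem for spaces of finite dimension and extend it to reflexive spaces in which the Legendre function has a sequentially weakly continuous gradient.
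\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $f:X\rightarrow(-\infty,+\infty]$ is a proper, lower semicontinuous, convex function with Fenchel conjugate $f^*$. We suppose that $f$ is Legendre (see \cite[Definition 5.2]{BBC1}) and we write
\[
U:=\intr\dom f,\qquad U^*:=\intr\dom f^*.
\]
Thus (see \cite[Section 5]{BBC1}), $U$ is nonempty, $f$ is continuous, G\^ateaux differentiable and strictly convex on $U$, and $\nabla f$ maps $U$ bijectively onto $U^*$, with inverse $\nabla f^*$. If $E$ is a closed convex set which meets $U$ and if $\xi\in U^*$, then $f-\langle\xi,\cdot\rangle$ has exactly one minimizer over $E$, and this minimizer lies in $U$ (see \cite[Corollary 7.9]{BBC1}). It is denoted by $\Proj_E^f\xi$ and called the \textit{projection of $\xi$ onto $E$ relative to $f$}.

Butnariu and Kassay \cite{BK} studied the following problem.\smallskip

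\textbf{Problem 1.1.} \textit{Let $A:X\rightarrow2^{X^*}$ be an operator and let $C\subseteq X$ be a closed set with}
\begin{equation}\label{cons}
\varnothing\neq C\cap\dom A\subseteq U.
\end{equation}
\textit{Find a point $x\in C$ at which $0^*\in Ax$.}\smallskip

The set $C$ is accessed through closed convex approximations $C_k$, which are subject to a standing assumption.\smallskip

\textbf{Assumption 1.1.} \textit{All the sets $C_k\cap\dom A$ are closed and convex, and}
\begin{equation}\label{ass}
C\subseteq C_k,\qquad(\nabla f-A)(C_k)\subseteq U^*,\qquad\forall k\in\mathbb N.
\end{equation}

The \textit{proximal-projection method} is the iteration
\begin{equation}\label{alg}
x^0\in C_0\cap\dom A\cap U,\qquad
x^{k+1}\in\Proj^f_{C_{k+1}\cap\dom A}\bigl(\nabla f(x^k)-Ax^k\bigr).
\end{equation}
By (\ref{cons}) and Assumption 1.1 it is well defined, and $x^k\in C_k\cap\dom A\cap U$ for every $k$. It descends from the projected subgradient method by way of Alber's generalized projections \cite{Alber}, and it includes the proximal point method with Bregman distances. Its history is described in \cite{BK}.

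The main result of Butnariu and Kassay, \cite[Theorem 4.1]{BK}, gives conditions under which the weak accumulation points of (\ref{alg}) solve Problem 1.1. Its proof passes through a variational characterization of proximal mappings, the theory of $D_f$-nonexpansivity poles, the Moreau--Rockafellar coercivity theorem, the relation between uniform convexity and sequential consistency and, chiefly, a generalization \cite[Proposition 4.1]{BK} of Opial's Lemma \cite{Opial} and of \cite[Lemma 5.7]{BR}. A second generalization of Opial's Lemma is developed for the finite dimensional result \cite[Theorem 5.1]{BK}.

We know of no other proof of these theorems in their full generality. The closest later works concern the step in which a weak accumulation point is shown to be a fixed point. Reich and Sabach \cite{RS} carry out this step for Bregman firmly nonexpansive mappings when $f$ is bounded and uniformly Fr\'echet differentiable on bounded sets, a smoothness which \cite[Theorem 4.1($b$)]{BK} does not assume. The demiclosedness principles in \cite{NWY} and \cite[Proposition 3.2]{MKCD} proceed as \cite{BK} does: they estimate the asymptotic Bregman distances from a sequence to two different points and then invoke a strict inequality of Opial type.

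The purpose of this paper is to prove the theorem without that apparatus. In place of the generalized Opial Lemma we use Lemma 3.1, an inequality between four points in which the distances compared in Opial's argument have cancelled. What is left is a bound for the distance between a point and its image by two duality pairings, and both of them visibly tend to zero. The only varying gradient in this bound is $\nabla f(x^k)$, whose boundedness is a by-product of the iteration. For this reason Theorem 3.1 below does without the requirement of \cite[Theorem 4.1($b$)]{BK} that $\nabla f$ be bounded on bounded sets. The second generalized Opial Lemma is not needed either. In Section 4 we obtain \cite[Theorem 5.1]{BK}, in a form valid in infinite dimension, by retaining one term of the descent inequality. No result of \cite{BK} is used.

The general plan, namely descent of the Bregman distance to a solution followed by a study of the accumulation points, is the classical one of \cite{Bregman}, \cite{Reich}, \cite{BBC2}, which \cite{BK} also follows. Lemma 3.1 carries over to Bregman distances the expansion of a squared norm by which Browder's demiclosedness principle is proved in Hilbert spaces (see \cite[Chapter 4]{BC}). A related expansion, which involves the gradient at the image points, is \cite[Lemma 3.1]{MKCD}. The origins of the other steps are recorded in Remark 3.1.

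\section{Bregman Distances, Relative Projections and $D_f$-coercivity}

This section contains the identity on which the proofs are based and the notions which occur in the statement of the theorem.

\subsection{Bregman distances and relative projections}

The \textit{Bregman distance} is
\begin{equation}\label{Df}
D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad y\in X,\ x\in U.
\end{equation}
It is nonnegative and convex in $y$. By strict convexity, distinct points $x,y\in U$ satisfy
\begin{equation}\label{strict}
D_f(y,x)>0\quad\text{and}\quad\langle\nabla f(x)-\nabla f(y),x-y\rangle>0.
\end{equation}
Expanding (\ref{Df}) gives the \textit{three point identity} (cf. \cite{CT}): for $a,b,c\in U$,
\begin{equation}\label{three}
D_f(a,c)=D_f(a,b)+D_f(b,c)+\langle\nabla f(b)-\nabla f(c),a-b\rangle.
\end{equation}
We need one property of projections, which goes back to \cite{Bregman}.\smallskip

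\textbf{Lemma 2.1.} \textit{Let $E$ be closed and convex, $z\in E\cap U$, $u\in U$ and $p=\Proj_E^f\nabla f(u)$. Then $D_f(z,p)\leq D_f(z,u)$.}\smallskip

\textbf{Proof.} The function $f-\langle\nabla f(u),\cdot\rangle$ attains its minimum over the segment $[p,z]$ at $p$. Hence $\langle\nabla f(p)-\nabla f(u),z-p\rangle\geq0$. Now use (\ref{three}) with $(a,b,c)=(z,p,u)$.\hfill$\square$\smallskip

We say that $f$ is \textit{uniformly convex on bounded subsets of $U$} if, for every bounded set $E\subseteq U$ and every $t>0$, there is $\delta>0$ such that
\begin{equation}\label{uc}
\bigl(x,y\in E,\ \|x-y\|=t\bigr)\ \Rightarrow\ f(x)+f(y)-2f\left(\tfrac{x+y}{2}\right)\geq\delta.
\end{equation}
The versions of this definition which involve all convex combinations of $x$ and $y$, or which confine only one of the two points to $E$, imply (\ref{uc}). Our results therefore apply to them too.

\subsection{$D_f$-coercivity and $D_f$-nonexpansivity}

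We keep the terminology of \cite{BK}. The \textit{$D_f$-antiresolvent} of $A$ is the operator $A^f:=\nabla f^*\circ(\nabla f-A)$. Its domain and its range lie in $U$.\smallskip

\textbf{Definition 2.1.} ($a$) The operator $A$ is \textit{$D_f$-coercive} on a set $Y$ which meets $U\cap\dom A$ if, for all $x,y\in Y\cap U$, $\xi\in Ax$ and $\eta\in Ay$,
\begin{equation}\label{coer}
\bigl\langle\xi-\eta,\nabla f^*(\nabla f(x)-\xi)-\nabla f^*(\nabla f(y)-\eta)\bigr\rangle\geq0.
\end{equation}

($b$) The operator $A^f$ is \textit{$D_f$-nonexpansive} if each $y\in\dom A^f$ has an image $v\in A^fy$ such that $D_f(u,v)\leq D_f(x,y)$ for all $x\in\dom A^f$ and $u\in A^fx$.

($c$) The operator $A$ is \textit{sequentially weakly-strongly closed} if $\eta\in Ay$ whenever $\eta^k\in Ay^k$, $y^k\rightharpoonup y$ and $\|\eta^k-\eta\|_*\rightarrow0$.\smallskip

By a \textit{weak accumulation point} of a sequence we mean the weak limit of a subsequence. The \textit{weak upper limit} $\wls E_k$ of a sequence of sets consists of the weak limits of sequences $y^k\in E_{i_k}$ with $i_0<i_1<\cdots$. The gradient $\nabla f$ is \textit{sequentially weakly continuous} if $\nabla f(y^k)\rightharpoonup\nabla f(y)$ whenever $y^k,y\in U$ and $y^k\rightharpoonup y$.

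\section{Convergence Analysis of the Proximal-Projection Method}

\subsection{A substitute for Opial's Lemma}

In the next lemma one should think of $u$ and $v$ as images of $x$ and $y$ under $A^f$.\smallskip

\textbf{Lemma 3.1.} \textit{If $x,y,u,v\in U$ and $D_f(u,v)\leq D_f(x,y)$, then}
\begin{equation}\label{four}
D_f(y,v)\leq\langle\nabla f(x)-\nabla f(v),x-u\rangle+\langle\nabla f(y)-\nabla f(v),y-x\rangle.
\end{equation}

\textbf{Proof.} Let $R$ be the right-hand side of (\ref{four}). Adding the identities (\ref{three}) for the triples $(u,x,v)$ and $(x,y,v)$ gives
\[
R=D_f(y,v)+D_f(u,x)+\bigl[D_f(x,y)-D_f(u,v)\bigr],
\]
and the last two terms are nonnegative.\hfill$\square$

\subsection{The convergence theorem}

The following is \cite[Theorem 4.1]{BK}, except that condition ($b$) there also asks that $\nabla f$ be bounded on bounded subsets of $U$.\smallskip

\textbf{Theorem 3.1.} \textit{Let \textup{(\ref{cons})} and Assumption 1.1 hold, and let Problem 1.1 be solvable. Assume that $f$ is uniformly convex on bounded subsets of $U$, that $\nabla f^*$ is bounded on bounded subsets of $\nabla f(\dom A)$, and that $A$ is $D_f$-coercive on $\bigcup_{k\in\mathbb N}C_k$. Assume further that}
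\begin{equation}\label{mosco}
C=\wls C_k
\end{equation}
\textit{and that one of the following holds:}\smallskip

($a$) \textit{$A$ is sequentially weakly-strongly closed and $\nabla f$ is uniformly continuous on bounded subsets of $U$;}

($b$) \textit{$A^f$ is $D_f$-nonexpansive and $C\subseteq\dom A$.}\smallskip

\noindent\textit{Then, for every sequence $\{x^k\}_{k\in\mathbb N}$ satisfying \textup{(\ref{alg})}:}\smallskip

($i$) \textit{The sequence is bounded, and its weak accumulation points form a nonempty set of solutions of Problem 1.1;}

($ii$) \textit{It converges weakly to a solution if the solution is unique or if $\nabla f$ is sequentially weakly continuous;}

($iii$) \textit{It converges in norm to a solution if $X$ has finite dimension.}\smallskip

\textbf{Proof.} Let $\xi^k\in Ax^k$ be the element used in step $k$ of (\ref{alg}), and put $u^k:=\nabla f^*(\nabla f(x^k)-\xi^k)\in A^fx^k$. Then
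\[
\xi^k=\nabla f(x^k)-\nabla f(u^k),\qquad x^{k+1}=\Proj^f_{C_{k+1}\cap\dom A}\nabla f(u^k).
\]
Let $z$ be any solution. By (\ref{cons}) and (\ref{ass}), it lies in every set $C_k\cap\dom A\cap U$. So Lemma 2.1 and (\ref{three}) give
\begin{equation}\label{descent}
\begin{split}
D_f(z,x^k)-D_f(z,x^{k+1})&\geq D_f(z,x^k)-D_f(z,u^k)\\
&=D_f(u^k,x^k)+\langle\xi^k,u^k-z\rangle.
\end{split}
\end{equation}
The last term is nonnegative, by (\ref{coer}) applied to $\xi^k\in Ax^k$ and $0^*\in Az$. Hence $\{D_f(z,x^k)\}_{k\in\mathbb N}$ is nonincreasing and convergent, and
\begin{equation}\label{small}
D_f(u^k,x^k)\rightarrow0,\qquad\langle\xi^k,u^k-z\rangle\rightarrow0.
\end{equation}

\textit{Claim 1: The sequences $\{\nabla f(x^k)\}_{k\in\mathbb N}$ and $\{x^k\}_{k\in\mathbb N}$ are bounded.}\smallskip

Choose $r>0$ so that $f(z+h)\leq f(z)+1$ when $\|h\|\leq r$. For such $h$, by (\ref{Df}),
\[
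\langle\nabla f(x^k),h\rangle=f(z+h)-f(z)+D_f(z,x^k)-D_f(z+h,x^k)\leq1+D_f(z,x^0).
\]
Thus the vectors $\nabla f(x^k)$ form a bounded subset of $\nabla f(\dom A)$. By hypothesis, their images $x^k$ under $\nabla f^*$ are bounded too.\smallskip

\textit{Claim 2: $\|u^k-x^k\|\rightarrow0$.}\smallskip

Given $t>0$, take $\delta$ from (\ref{uc}) for $E=\{y\in U:\|y\|\leq t+\sup_k\|x^k\|\}$. If $\|u^k-x^k\|\geq t$, let $y$ be the point of the segment $[x^k,u^k]$ at distance $t$ from $x^k$, and let $m=(x^k+y)/2$. Since $D_f(\cdot,x^k)$ is convex, nonnegative and zero at $x^k$,
\[
\delta\leq f(x^k)+f(y)-2f(m)=D_f(y,x^k)-2D_f(m,x^k)\leq D_f(u^k,x^k).
\]
By (\ref{small}), this can happen for only finitely many $k$.\smallskip

\textit{Claim 3: If $x^{i_k}\rightharpoonup y$, then $y$ is a solution.}\smallskip

By (\ref{mosco}), $y\in C$. In case ($a$), Claims 1 and 2 and the uniform continuity of $\nabla f$ give $\|\xi^k\|_*\rightarrow0$, so $0^*\in Ay$ by closedness. In case ($b$), $y\in C\cap\dom A$, so $y\in\dom A^f$ by (\ref{cons}) and (\ref{ass}). Take $v\in A^fy$ as in Definition 2.1($b$). By Lemma 3.1,
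\[
D_f(y,v)\leq\langle\nabla f(x^{i_k})-\nabla f(v),x^{i_k}-u^{i_k}\rangle+\langle\nabla f(y)-\nabla f(v),y-x^{i_k}\rangle.
\]
The first pairing tends to zero by Claims 1 and 2, and the second by weak convergence. Hence $y=v\in A^fy$, that is, $0^*\in Ay$.\smallskip

\textit{Claim 4: If $\nabla f$ is sequentially weakly continuous, then at most one solution is a weak accumulation point of $\{x^k\}_{k\in\mathbb N}$.}\smallskip

Let $y$ and $y'$ be such solutions. They lie in $U$ by (\ref{cons}). Since the solution $z$ in (\ref{descent}) was arbitrary, the numbers
\[
\langle\nabla f(x^k),y-y'\rangle=f(y)-f(y')+D_f(y',x^k)-D_f(y,x^k)
\]
converge. Evaluating the limit along the two subsequences, we get $\langle\nabla f(y),y-y'\rangle=\langle\nabla f(y'),y-y'\rangle$. By (\ref{strict}), $y=y'$.\smallskip

In a reflexive space a bounded sequence has weak accumulation points, and it converges weakly if it has only one. So Claims 1 and 3 give ($i$), and ($ii$) follows from ($i$) and Claim 4. In finite dimension, weak and norm convergence coincide and $\nabla f$ is continuous on $U$ (see \cite[Theorem 25.5]{Roc}). Thus ($iii$) is a case of ($ii$).\hfill$\square$\medskip

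\textbf{Remark 3.1.} ($a$) Claims 1 and 2 are direct verifications of known facts. They are the easy implications in, respectively, the Moreau--Rockafellar theorem (see \cite[Fact 3.1]{BBC1}) and the equivalence between uniform convexity on bounded sets and sequential consistency (see \cite{BIZ} and \cite[Theorem 2.10]{BR}). Claim 4 is the usual uniqueness argument (cf. \cite{Reich}, \cite{BBC2}, \cite{BK}), and case ($a$) of Claim 3 is argued as in \cite{BK}.

($b$) The hypothesis removed from condition ($b$) forces $\dom f=X$ (see \cite[Remark 4.2($d$)]{BK}). It excludes, for instance, the function equal to $-\sqrt{1-\|x\|^2}$ on the closed unit ball of a Hilbert space and to $+\infty$ elsewhere, which Theorem 3.1($b$) admits.

\section{Convergence of the Proximal-Projection Method for Weakly Continuous Gradients}

\subsection{A convergence theorem without closedness or nonexpansivity}

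The second limit in (\ref{small}) has not been used so far. It allows a monotonicity argument of Minty's type, in which one passes to the limit in (\ref{coer}) although both factors converge only weakly.\smallskip

\textbf{Theorem 4.1.} \textit{In the hypotheses of Theorem 3.1, replace \textup{(\ref{mosco})} and the alternative \textup{($a$)} or \textup{($b$)} by the assumptions that $\nabla f$ is sequentially weakly continuous and}
\begin{equation}\label{mosco2}
\wls(C_k\cap\dom A)\subseteq C\cap\dom A.
\end{equation}
\textit{Then every sequence satisfying \textup{(\ref{alg})} converges weakly to a solution of Problem 1.1.}\smallskip

\textbf{Proof.} The hypotheses which were replaced entered only in Claim 3, so only that claim needs a new proof. Let $x^{i_k}\rightharpoonup y$. By (\ref{mosco2}) and (\ref{cons}), $y\in C\cap\dom A\subseteq U$. Pick $\eta\in Ay$ and put $v:=\nabla f^*(\nabla f(y)-\eta)$, which is defined by (\ref{ass}). By Claim 2, $u^{i_k}\rightharpoonup y$, and therefore $\xi^{i_k}=\nabla f(x^{i_k})-\nabla f(u^{i_k})\rightharpoonup0^*$. Now (\ref{coer}) and (\ref{small}) give
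\[
\langle\eta,u^{i_k}-v\rangle\leq\langle\xi^{i_k},u^{i_k}-v\rangle=\langle\xi^{i_k},u^{i_k}-z\rangle+\langle\xi^{i_k},z-v\rangle\rightarrow0.
\]
Hence $\langle\nabla f(y)-\nabla f(v),y-v\rangle=\langle\eta,y-v\rangle\leq0$. By (\ref{strict}), $v=y$, and so $\eta=0^*$.\hfill$\square$

\subsection{Consequences of Theorem 4.1}

In finite dimension the continuity of $\nabla f$ is automatic, so Theorem 4.1 contains \cite[Theorem 5.1]{BK}. It also applies to the proximal point method for an operator $B:X\rightarrow2^{X^*}$, that is, to the iteration of the $D_f$-resolvent $B_f:=(\nabla f+B)^{-1}\circ\nabla f$. The reduction used below is that of \cite[Section 3.3]{BK}. The result is case ($d$) of \cite[Corollary 4.2]{BK}, freed from the weak closedness of the graph of $B$ and from the uniform continuity of $\nabla f$.\smallskip

\textbf{Corollary 4.1.} \textit{Let $f$ be uniformly convex on bounded subsets of $U$, let $\nabla f$ be sequentially weakly continuous, and let $\nabla f^*$ be bounded on bounded subsets of $U^*$. Let $B$ be a monotone operator with a zero in $U$, and suppose that $\dom B_f$ is closed, convex and contains $\ran B_f$. Then every sequence with $x^0\in\dom B_f$ and $x^{k+1}\in B_fx^k$ converges weakly to a zero of $B$.}\smallskip

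\textbf{Proof.} Put $A:=\nabla f-\nabla f\circ B_f$ and $C=C_k=X$. Then $\dom A=\dom B_f\subseteq U$, $A^f=B_f$, and the zeros of $A$ are the zeros of $B$ in $U$. Conditions (\ref{cons}), (\ref{mosco2}) and Assumption 1.1 hold, because $\dom A$ is nonempty, closed and convex and $\ran(\nabla f-A)\subseteq\ran\nabla f=U^*$. If $\xi\in Ax$ and $u=\nabla f^*(\nabla f(x)-\xi)$, then $\xi\in Bu$. So (\ref{coer}) follows from the monotonicity of $B$. Finally, every $u\in\ran B_f$ lies in $\dom A$ and hence equals $\Proj^f_{\dom A}\nabla f(u)$. The given sequence thus satisfies (\ref{alg}), and Theorem 4.1 applies.\hfill$\square$

\end{document}
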